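\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Km}{K_{\max}}
\newcommand{\KH}{K_{\mathrm{H}}}
\numberwithin{equation}{section}

\begin{document}

\title{A Square-Root Gap in the Singleton and Hamming Bounds for Asymmetric Qubit Codes of Odd Length and Fixed Even Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2018, Hu, Yang and Yau introduced double and complete weight enumerators and derived the Singleton bound for arbitrary asymmetric qubit codes. For $d_x=d_z=2$ this bound is $K\leqslant 2^{n-2}$, and it is attained at even length. We prove that at odd length the largest dimension for these distances is $2^{n-2}(1-\Theta(n^{-1/2}))$. The previous upper bound was $2^{n-2}(1-1/(n-1))$, and we show that the linear programs for these enumerators cannot improve it. More generally, for fixed even distances and large odd $n$, every asymmetric qubit code misses the Hamming bound by a fraction of at least $10^{-3}n^{-1/2}$. This includes nonadditive and degenerate codes. We construct codes attaining this order for infinitely many $n$ whenever $d_x,d_z\in\{2,4,6\}$ are not both $6$.
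\end{abstract}

\section{Introduction}

Quantum error correction began with the work of Shor \cite{Shor} and Steane \cite{Steane}. As in the classical theory, a basic problem is to find the largest code with a given length and a given power of error detection. Most known codes are additive \cite{CS,CRSS}, but nonadditive codes can be larger \cite{RHSS}. An upper bound that applies to all codes must therefore deal with arbitrary subspaces of a Hilbert space.

In many devices bit flips and phase flips occur at different rates, and it is natural to give a code two distances $d_x$ and $d_z$ \cite{IM}. Sarvepalli \emph{et al.} \cite{SKR} gave constructions and bounds for these asymmetric codes. Wang \emph{et al.} \cite{WFLX} characterized the nonadditive ones. Ezerman \emph{et al.} \cite{EJKL} studied the pure CSS codes that meet the Singleton bound.

The main source of general upper bounds is linear programming. Shor and Laflamme \cite{SL} found the quantum MacWilliams identity, Rains \cite{RainsShadow} added the shadow inequalities, and Ashikhmin and Litsyn \cite{AL} derived asymptotic bounds. Hu, Yang and Yau \cite{HYY} carried the method over to asymmetric codes by means of double and complete weight enumerators. In particular, they extended the Singleton bound $K\leqslant 2^{n-d_x-d_z+2}$ to codes that need not be additive.

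The first case in which both kinds of error are detected is $d_x=d_z=2$. For even $n$ the Singleton bound is attained by the code with checks $\sigma_x^{\otimes n}$ and $\sigma_z^{\otimes n}$. For odd $n$ these checks anticommute. Results of Smolin, Smith and Wehner \cite{SSW} and of Rains \cite{Rains2}, stated by them for symmetric codes of distance two, show that the largest dimension then satisfies
\begin{equation}\label{eq:old}
\frac{1}{n-1}\leqslant 1-\frac{\Km(n,2,2)}{2^{n-2}}\leqslant\sqrt{\frac{2}{\pi(n-1)}}.
\end{equation}
The discrepancy between $n^{-1}$ and $n^{-1/2}$ was pointed out in \cite{SSW}. Rigby \emph{et al.} \cite{ROJ} found larger symmetric codes of lengths $9$ and $11$. Angl\`es Munn\'e and Huber \cite{MH} improved many bounds for $n\leqslant19$ by semidefinite programming, but none at distance two. The dimension of the codes of \cite{SSW} is the largest possible for a code of distance two with a nonidentity product check; see \cite{Prod}. We know of no earlier bound of order $n^{-1/2}$ without a structural assumption on the code.

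In this paper we show that $n^{-1/2}$ is the true order in \eqref{eq:old}. For every odd $n\geqslant3$ we prove
\begin{equation}\label{eq:new}
\Km(n,2,2)\leqslant 2^{n-2}\Big(1-\frac{1}{1000\sqrt n}\Big).
\end{equation}
The same factor improves the Hamming bound for every fixed pair of even distances and all large odd $n$. Neither additivity nor purity is assumed. When $d_x,d_z\in\{2,4,6\}$ are not both $6$, we construct codes that match the order of this improvement for infinitely many lengths. We also show that the enumerator constraints of \cite{HYY}, even with the shadow inequalities added, cannot improve the left side of \eqref{eq:old}. Our proof uses instead a second-order isoperimetric inequality for operators.

We determine the order of the gap and not its constant. The constant in \eqref{eq:new} is not optimized, and \eqref{eq:new} overtakes Rains's bound only for $n$ beyond about $10^6$. The proof uses the detection of a bit flip and a phase flip on different qubits, so it does not settle the corresponding question for symmetric codes.

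The paper is organized as follows. Section \ref{sec:codes} fixes notation and recalls the known bounds. Section \ref{sec:lp} finds the limit of the enumerator method for $d_x=d_z=2$. In Section \ref{sec:key} we introduce packing operators, prove the key inequality and apply it at odd length. Section \ref{sec:upper} derives the Singleton-type and Hamming-type bounds, and Section \ref{sec:lower} gives the matching constructions.

\section{Asymmetric quantum codes}\label{sec:codes}

Let $[n]=\{1,\ldots,n\}$. We write $|a|$ for the Hamming weight of $a\in\mathbb F_2^n$ and $\one$ for the all-one vector. Let $X_j$ and $Z_j$ be the Pauli matrices $\sigma_x$ and $\sigma_z$ acting on qubit $j$ of $(\mathbb C^2)^{\otimes n}$. The set $E$ of errors consists of the Hermitian operators
\[
e(a,b)=\mathrm i^{\,a\cdot b}\prod_{j}X_j^{a_j}\prod_jZ_j^{b_j},\qquad a,b\in\mathbb F_2^n,
\]
where $a\cdot b$ is the number of common ones. For $e=e(a,b)$ put $w_X(e)=|a|$ and $w_Z(e)=|b|$. The support of $e$ is the set of qubits on which it acts nontrivially, and $w_Q(e)$ is the size of the support. For $e'=e(a',b')$, the product $ee'$ equals $e(a+a',b+b')$ up to a phase, and
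\begin{equation}\label{eq:comm}
ee'=\chi(e,e')\,e'e,\qquad \chi(e,e')=(-1)^{a\cdot b'+a'\cdot b}.
\end{equation}

\begin{defn}
Let $Q\subseteq(\mathbb C^2)^{\otimes n}$ be a subspace of dimension $K\geqslant1$, with orthogonal projection $P$. We call $Q$ an $((n,K,d_z/d_x))$ code if
\[
PeP=\lambda_eP\qquad\text{whenever } w_X(e)<d_x\text{ and }w_Z(e)<d_z,
\]
for some scalars $\lambda_e$. The code is \emph{pure} if $\lambda_e=0$ for all such $e\neq I$, and \emph{degenerate} otherwise. The largest $K$ for which an $((n,K,d_z/d_x))$ code exists is denoted by $\Km(n,d_x,d_z)$.
\end{defn}

This is the definition of \cite{HYY}, except that we do not require $d_x$ and $d_z$ to be maximal. A Hadamard gate on every qubit interchanges the two distances. For even distances $d_x=2t_x+2$ and $d_z=2t_z+2$, we put
\[
v_t=\sum_{r=0}^{t}\binom{n-1}{r},\qquad \KH(n,d_x,d_z)=\frac{2^{n-2}}{v_{t_x}v_{t_z}}.
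\]
This is the Hamming bound in the sharper form appropriate to even distances. For $d_x=d_z=2$ it coincides with the Singleton bound.

We shall use the following standard form of the construction of \cite{CS,Steane}.

\begin{lem}\label{lem:coset}
Let $\cS\subseteq\mathbb F_2^n$ be a linear code with dual distance at least $d_z$. Let $\cC$ be a nonempty union of cosets of $\cS$ with minimum distance at least $d_x$. Then there is a pure $((n,|\cC|/|\cS|,d_z/d_x))$ code.
\end{lem}

\begin{proof}
Let $Q$ be spanned by the vectors $\sum_{s\in\cS}|x+s\rangle$ with $x\in\cC$. If $0<|a|<d_x$, then $e(a,b)$ maps each of them to a vector supported outside $\cC$. If $a=0$ and $0<|b|<d_z$, then $e(a,b)$ is diagonal and $\sum_{s\in\cS}(-1)^{b\cdot s}=0$. In both cases $Pe(a,b)P=0$.
\end{proof}

The codes of \cite{SSW} are of this form, with $\cS=\{0,\one\}$ and $\cC$ of minimum distance two. Hence they are $2/2$ codes. On the other hand, every $2/2$ code detects all errors with $w_Q(e)=1$, so \cite[Theorem 2]{Rains2} applies to it. These two results read as follows, and they imply \eqref{eq:old}.

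\begin{thm}[\cite{SSW,Rains2}]\label{thm:known}
For odd $n\geqslant3$,
\[
2^{n-2}-\frac12\binom{n-1}{(n-1)/2}\leqslant\Km(n,2,2)\leqslant2^{n-2}\Big(1-\frac1{n-1}\Big).
\]
\end{thm}

\section{Weight enumerators and the limit of linear programming}\label{sec:lp}

For an $((n,K,d_z/d_x))$ code put $p(e)=\Tr^2(eP)/K^2$ and $p^\bot(e)=\Tr(ePeP)/K$. These functions satisfy the following conditions \cite{SL,RainsShadow}:
\begin{enumerate}
\item $p^\bot(e)=2^{-n}K\sum_{e'\in E}\chi(e,e')p(e')$ for all $e$;
\item $p(I)=1$, and $0\leqslant p(e)\leqslant p^\bot(e)$ for all $e$;
\item $p(e)=p^\bot(e)$ whenever $w_X(e)<d_x$ and $w_Z(e)<d_z$;
\item $\sum_{e'\in E}\chi(e,e')(-1)^{w_Q(e')}p(e')\geqslant0$ for all $e$.
\end{enumerate}
The double weight distributions $C_{i,j}$ and $C^\bot_{i,j}$ of \cite{HYY} are the sums of $p$ and $p^\bot$ over the errors with $w_X=i$ and $w_Z=j$. The complete weight distributions are the sums over the errors with prescribed numbers of factors $\sigma_x,\sigma_y,\sigma_z$. The MacWilliams identities of \cite{HYY} follow by summing 1), and the key inequality of that paper uses only consequences of 1)--3). Condition 4) gives the shadow inequalities.

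The next theorem shows that these conditions cannot improve Theorem \ref{thm:known}. At the largest value of $K$, our solution refines the ordinary weight enumerator written down in \cite{Rains2}.

\begin{thm}\label{thm:lp}
Let $n\geqslant3$ be odd and $d_x=d_z=2$. Conditions 1)--4) have a solution for every real $K$ with $1\leqslant K\leqslant2^{n-2}(1-1/(n-1))$.
\end{thm}

\begin{proof}
Let $\mu:\mathbb F_2^n\to[0,1]$ be supported on vectors of even weight, with $\mu(0)=1$. Suppose that
\[
\tilde\mu(b)=\sum_a(-1)^{a\cdot b}\mu(a)
\]
is nonnegative and vanishes for $|b|=1$. Put $K=2^{n-1}/\tilde\mu(0)$. Define $p(e(a,b))=\mu(a)$ for $b\in\{0,\one\}$, and $p=0$ elsewhere. Then 1) gives
\[
p^\bot(e(a,b))=\frac{1+(-1)^{|a|}}{2}\cdot\frac{\tilde\mu(b)}{\tilde\mu(0)}\geqslant0 .
\]
Since $\tilde\mu(\one)=\tilde\mu(0)$, we have $p^\bot=1$ on the support of $p$, and 2) follows. Both functions vanish on the errors $e\neq I$ with $w_X(e),w_Z(e)\leqslant1$, which gives 3). On the support of $p$, the weight $w_Q$ is even when $b=0$ and equals $n$ when $b=\one$. So the sum in 4) at $e(a,b)$ equals $(1-(-1)^{|a|})\tilde\mu(b)\geqslant0$.

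The indicator of the even-weight vectors is an admissible $\mu$ and gives $K=1$. Another choice is $\mu(0)=1$, $\mu(a)=1/(n-2)$ for $|a|=n-1$, and $\mu=0$ elsewhere. It has
\[
\tilde\mu(b)=1+(-1)^{|b|}\frac{n-2|b|}{n-2},
\]
so it is admissible and gives $K=2^{n-2}(1-1/(n-1))$. Convex combinations of the two choices give all intermediate values.
\end{proof}

\section{Packing operators and the key inequality}\label{sec:key}

In this section we replace a code by a positive operator whose translates fit under the identity. This relaxation will allow us to treat degenerate codes and larger distances together.

Let $\tau=2^{-n}\Tr$. We write $\|M\|$ for the operator norm and $\|M\|_2=\tau(M^*M)^{1/2}$. The set $E$ is an orthonormal basis for the latter norm. Thus $M=\sum_e\widehat M(e)e$ with $\widehat M(e)=\tau(eM)$, and the coefficients are real when $M$ is Hermitian. For $e=e(a,b)$ put
\[
U(e)=\{i:b_i=0\},\qquad V(e)=\{j:a_j=0\}.
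\]
Then $e$ commutes with $X_i$ exactly when $i\in U(e)$, and with $Z_j$ exactly when $j\in V(e)$. Define
\[
\mathcal X_i(M)=\tfrac12(M+X_iMX_i),\qquad \mathcal Z_j(M)=\tfrac12(M+Z_jMZ_j),\qquad \cE_{ij}=\mathcal X_i\mathcal Z_j .
\]
The map $\mathcal X_i$ keeps the terms of $M$ with $i\in U(e)$, and $\mathcal Z_j$ keeps those with $j\in V(e)$. Hence these maps are commuting orthogonal projections. They preserve positivity and the trace. Moreover,
\begin{equation}\label{eq:pinch}
M\leqslant4\cE_{ij}(M)\qquad\text{for }M\geqslant0,
\end{equation}
because $M$ is one of the four positive terms on the right.

\begin{defn}
A \emph{packing operator} is an operator $R\geqslant0$ such that $4\cE_{ij}(R)\leqslant I$ for all $i,j\in[n]$. Its \emph{deficiency} is $\nu=1-4\tau(R^2)$.
\end{defn}

For example, the projection onto a pure $((n,K,2/2))$ code is a packing operator of deficiency $1-K/2^{n-2}$. In general \eqref{eq:pinch} gives $0\leqslant R\leqslant I$, and so
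\begin{equation}\label{eq:traces}
1-\nu=4\tau(R^2)\leqslant4\tau(R)\leqslant1 .
\end{equation}
For the rest of this section we fix a packing operator $R$ and put
\[
T=4R-I,\qquad N_{ij}=-\cE_{ij}(T)=I-4\cE_{ij}(R).
\]
The operator $N_{ij}$ measures the space left unused by four translates of $R$. It satisfies $N_{ij}\geqslant0$ and $\tau(N_{ij})\leqslant\nu$. The point of departure is that one of these $n^2$ operators controls all the others. Indeed, \eqref{eq:pinch} and commutativity give
\begin{equation}\label{eq:holes}
N_{ij}\leqslant4\cE_{11}(N_{ij})=4\cE_{ij}(N_{11}).
\end{equation}

We combine \eqref{eq:holes} with a technique from isoperimetry on the discrete cube \cite{Tal}. The representation of a derivative by biased random signs is due to Ivanisvili, van Handel and Volberg \cite{IHV}. Related bounds on Fourier tails appear in \cite{EKLM}, and first-order inequalities for qubits appear in \cite{RWZ}. We need a mixed second derivative, and we give the proof in full.

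\begin{lem}[Key inequality]\label{lem:key}
Let $M$ be Hermitian and let $S,S'\subseteq[n]$. Define the polynomial
\[
\Psi(r,s)=\sum_{e\in E}\widehat T(e)\widehat M(e)\,r^{|U(e)\cap S|}s^{|V(e)\cap S'|}.
\]
Then for $0\leqslant r,s<1$,
\[
\Big|\frac{\partial^2\Psi}{\partial r\,\partial s}(r,s)\Big|\leqslant\frac{2\nu\,\|M\|\sqrt{|S||S'|}}{\sqrt{(1-r^2)(1-s^2)}} .
\]
\end{lem}

\begin{proof}
For $i\in S$ and $j\in S'$ put
\[
Y_{ij}=\sum_{e:\ i\in U(e),\ j\in V(e)}\widehat M(e)\,r^{|U(e)\cap S|-1}s^{|V(e)\cap S'|-1}\,e .
\]
The derivative in question is $\sum_{i,j}\tau(TY_{ij})$. The operator $Y_{ij}$ is Hermitian and commutes with $X_i$ and $Z_j$. Therefore $\cE_{ij}$ fixes both $Y_{ij}$ and $Y_{ij}^2$. By the Cauchy--Schwarz inequality and \eqref{eq:holes},
\[
\tau(TY_{ij})^2=\tau(N_{ij}Y_{ij})^2\leqslant\tau(N_{ij})\,\tau(N_{ij}Y_{ij}^2)\leqslant4\nu\,\tau(N_{11}Y_{ij}^2).
\]
Summing over $i,j$ and applying Cauchy--Schwarz once more, we get
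\begin{equation}\label{eq:cs}
\Big|\sum_{i,j}\tau(TY_{ij})\Big|\leqslant2\nu\sqrt{|S||S'|}\,\Big\|\sum_{i,j}Y_{ij}^2\Big\|^{1/2}.
\end{equation}

It remains to bound the last norm. Let $x_i$ $(i\in S)$ and $z_j$ $(j\in S')$ be independent random signs with $\mathbb Ex_i=r$ and $\mathbb Ez_j=s$. Put
\[
\widetilde M=\sum_e\widehat M(e)\Big(\prod_{i\in U(e)\cap S}x_i\Big)\Big(\prod_{j\in V(e)\cap S'}z_j\Big)e .
\]
The map $M\mapsto-X_iMX_i$ changes the sign of exactly the terms with $i\in U(e)$, and similarly for $Z_j$. Hence $\widetilde M$ is a unitary conjugate of $M$ or of $-M$, and $\|\widetilde M\|=\|M\|$.

Let $\kappa=\sqrt{(1-r^2)(1-s^2)}$. The random variables $\xi_{ij}=(x_i-r)(z_j-s)/\kappa$ are orthonormal. Since $\mathbb E[(x_i-r)x_i]=1-r^2$ and $\mathbb E[(z_j-s)z_j]=1-s^2$, we have $\mathbb E[\xi_{ij}\widetilde M]=\kappa Y_{ij}$. It follows that
\[
0\leqslant\mathbb E\Big(\widetilde M-\kappa\sum_{i,j}\xi_{ij}Y_{ij}\Big)^2=\mathbb E\widetilde M^2-\kappa^2\sum_{i,j}Y_{ij}^2 .
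\]
Thus $\|\sum_{i,j}Y_{ij}^2\|\leqslant\|M\|^2/\kappa^2$, and \eqref{eq:cs} gives the lemma.
\end{proof}

\begin{rem}
Let $R=P$ be the projection onto a pure $2/2$ code, and let $h=K/2^{n-2}$. For $M=4P$ and $S=S'=[n]$ we have
\[
\Psi(r,s)=h^2\sum_{i,j}C_{i,j}s^{n-i}r^{n-j}-h(rs)^n .
\]
In this case Lemma \ref{lem:key} is a bound on a derivative of the double weight enumerator.
\end{rem}

We now bring in the parity of $n$. A packing operator of small deficiency is close to the projection defined by two commuting checks. These checks are close to $\sigma_z^{\otimes n}$ times a function of the $X_i$, and to $\sigma_x^{\otimes n}$ times a function of the $Z_j$. At odd length they can commute only if the monomials of the two functions overlap. The key inequality limits how often this can happen.

\begin{thm}\label{thm:core}
If $n\geqslant10^6$ is odd, then every packing operator has deficiency $\nu>1/(300\sqrt n)$.
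\end{thm}

\begin{proof}
Suppose that $\nu\sqrt n\leqslant1/300$. Then $\nu\leqslant1/300000$, and so $8\sqrt\nu<0.015$.

\emph{Step 1: the two checks.} Put $R_0=R$, $R_1=X_1RX_1$, $R_2=Z_1RZ_1$, and
\[
A=\mathcal Z_1(T)=2(R_0+R_2)-I,\qquad B=\mathcal X_1(T)=2(R_0+R_1)-I .
\]
Since $R_0+R_1+R_2\leqslant4\cE_{11}(R)\leqslant I$, we have $\|A\|,\|B\|\leqslant1$. By \eqref{eq:traces}, $\tau(R-R^2)\leqslant\nu/4$. Hence $\|R-R^2\|_2^2\leqslant\nu/4$, and for $k\neq l$,
\[
\|R_kR_l\|_2^2=\tau(R_k^2R_l^2)\leqslant\tau(R_kR_l)\leqslant\tau(R_k(I-R_k))\leqslant\nu/4 .
\]
Expanding $(I+A)(I+B)$ gives
\[
A+B+AB-T=4\big((R_0^2-R_0)+R_0R_1+R_2R_0+R_2R_1\big).
\]
Therefore
\begin{equation}\label{eq:TAB}
\|A+B+AB-T\|_2\leqslant8\sqrt\nu<0.015 .
\end{equation}
Subtracting the adjoint of the operator on the left, we obtain $\|AB-BA\|_2<0.03$. Also
\[
\|A\|_2^2=1-8\tau(R-R^2)+8\tau(R_0R_2)\geqslant1-2\nu,
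\]
and the same holds for $B$.

\emph{Step 2: their main terms.} Let $A_0$ be the sum of the terms of $A$ with $U(e)=\emptyset$. Let $B_0$ be the sum of the terms of $B$ with $V(e)=\emptyset$. The operator $A_0$ is obtained from $A$ by applying the maps $M\mapsto\frac12(M-X_iMX_i)$ for all $i$. So $\|A_0\|\leqslant1$, and likewise $\|B_0\|\leqslant1$.

Apply Lemma \ref{lem:key} with $M=A$, $S=[n]$ and $S'=\{1\}$. Here $\Psi(r,s)=s\sum_e\widehat A(e)^2r^{|U(e)|}$. Setting $s=0$ in the inequality and integrating over $r$ gives
\[
\|A-A_0\|_2^2\leqslant2\nu\sqrt n\int_0^1\frac{dr}{\sqrt{1-r^2}}=\pi\nu\sqrt n\leqslant\frac{\pi}{300}<0.103^2 .
\]
The choice $M=B$, $S=\{1\}$, $S'=[n]$ gives the same bound for $B-B_0$. Consequently $\|AB-A_0B_0\|_2\leqslant0.206$, and Step 1 yields
\begin{align}
\|T-A_0-B_0-A_0B_0\|_2&\leqslant0.427,\label{eq:approx}\\
\|A_0B_0-B_0A_0\|_2&\leqslant0.442,\label{eq:commut}\\
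w:=\|A_0\|_2^2\,\|B_0\|_2^2\geqslant(1-2\nu-\pi/300)^2&\geqslant0.978.\label{eq:mass}
\end{align}

\emph{Step 3: the use of odd length.} Write
\[
A_0=\sum_a\alpha_a\,e(a,\one),\qquad B_0=\sum_b\beta_b\,e(\one,b).
\]
Up to a phase, $e(a,\one)e(\one,b)$ is the error $e(\one+a,\one+b)$, for which
\begin{equation}\label{eq:UV}
U=\supp b,\qquad V=\supp a .
\end{equation}
Distinct pairs $(a,b)$ give distinct errors. Since $n$ is odd, \eqref{eq:comm} shows that $e(a,\one)$ and $e(\one,b)$ anticommute exactly when $a\cdot b$ is even.

Choose $(a,b)$ at random with probability $\alpha_a^2\beta_b^2/w$, so that $a$ and $b$ are independent. Let $\theta$ be the probability that $a\cdot b$ is even. Then $\|A_0B_0-B_0A_0\|_2^2=4w\theta$, and \eqref{eq:commut} gives $w\theta\leqslant0.049$.

Let $l$ be an integer median of $|a|$, so that $\Pr[|a|\leqslant l]\geqslant1/2$ and $\Pr[|a|\geqslant l]\geqslant1/2$. By the first inequality and averaging, there is a vector $a^*$ with
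\[
|a^*|\leqslant l,\qquad \Pr[a^*\cdot b\text{ is even}]\leqslant2\theta<1 .
\]
In particular $a^*\neq0$ and $l\geqslant1$. Put $S=\supp a^*$ and
\[
\Omega=\{e\in E:\ U(e)\cap S\neq\emptyset,\ |V(e)|\geqslant l\}.
\]
For any operator $M$, let $M_\Omega$ be the sum of its terms in $\Omega$. If $a^*\cdot b$ is odd, then $\supp b$ meets $S$. Hence \eqref{eq:mass}, \eqref{eq:UV} and independence give
\[
\|(A_0B_0)_\Omega\|_2^2\geqslant w\cdot\tfrac12(1-2\theta)\geqslant0.489-0.049=0.44 .
\]
Neither $A_0$ nor $B_0$ has a term in $\Omega$. So \eqref{eq:approx} implies
\begin{equation}\label{eq:lowerOmega}
\|T_\Omega\|_2^2\geqslant(\sqrt{0.44}-0.427)^2>0.055 .
\end{equation}

\emph{Step 4: the contradiction.} Apply Lemma \ref{lem:key} with this $S$, with $S'=[n]$, and with $M=T-I=4R-2I$. Then $\|M\|\leqslant2$. Since $\widehat T(I)\leqslant0$, we have $\widehat T(e)\widehat M(e)\geqslant\widehat T(e)^2$ for every $e$.

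Let $\sigma=\exp(-1/l)$ and integrate over $0\leqslant r<1$ and $\sigma\leqslant s<1$. The integral of the mixed derivative is
\[
\sum_{e:\ U(e)\cap S\neq\emptyset}\widehat T(e)\widehat M(e)\big(1-\sigma^{|V(e)|}\big)\geqslant(1-\exp(-1))\,\|T_\Omega\|_2^2 .
\]
The inequality $\cos t\leqslant\exp(-t^2/2)$ on $[0,\pi/2]$ shows that $\arccos\sigma\leqslant\sqrt{2/l}$. As $|S|\leqslant l$, the lemma bounds the same integral by
\[
4\nu\sqrt{l\,n}\cdot\frac\pi2\cdot\arccos\sigma\leqslant2\sqrt2\,\pi\nu\sqrt n<0.03 .
\]
Thus $\|T_\Omega\|_2^2<0.048$, which contradicts \eqref{eq:lowerOmega}.
\end{proof}

\section{Upper bounds}\label{sec:upper}

We now turn codes into packing operators. Let $Q$ be an $((n,K,d_z/d_x))$ code with $d_x=2t_x+2$ and $d_z=2t_z+2$, and put
\[
h=\frac{K}{\KH(n,d_x,d_z)} .
\]
Let $F_{ij}$ be the set of errors $e(a,b)$ such that $a$ has at most $t_x$ ones outside position $i$ and $b$ has at most $t_z$ ones outside position $j$. Its size is $\omega=4v_{t_x}v_{t_z}$, so $h=\omega K/2^n$.

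Let $L_t=\{a:|a|\leqslant t,\ |a|\equiv t\pmod 2\}$. Deleting any one coordinate maps $L_t$ bijectively onto the vectors of length $n-1$ and weight at most $t$. Hence $|L_t|=v_t$, and the operators
\[
\widetilde R=\sum_{a\in L_{t_x},\,b\in L_{t_z}}e(a,b)Pe(a,b),\qquad W_{ij}=\sum_{e\in F_{ij}}ePe
\]
satisfy $4\cE_{ij}(\widetilde R)=W_{ij}$. The cross terms in $\tau(\widetilde R^2)$ are nonnegative, so $4\tau(\widetilde R^2)\geqslant h$. Dividing $\widetilde R$ by $\max_{i,j}\|W_{ij}\|$ produces a packing operator. By Theorem \ref{thm:core},
\begin{equation}\label{eq:master}
h\leqslant\Big(1-\frac1{300\sqrt n}\Big)\max_{i,j}\|W_{ij}\|^2\qquad\text{for odd }n\geqslant10^6 .
\end{equation}

To estimate $\|W_{ij}\|$, define $J:Q\otimes\mathbb C^{F_{ij}}\to(\mathbb C^2)^{\otimes n}$ by $J(q\otimes|e\rangle)=eq$. The product of two errors in $F_{ij}$ has $w_X<d_x$ and $w_Z<d_z$. Therefore
\[
JJ^*=W_{ij},\qquad J^*J=I_Q\otimes G_{ij},\qquad G_{ij}=\big(\Tr(ee'P)/K\big)_{e,e'\in F_{ij}} .
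\]
The nonzero eigenvalues of $W_{ij}$ are thus those of $G_{ij}$, each repeated $K$ times. In particular,
\begin{equation}\label{eq:norm}
\|W_{ij}\|=\max_\Phi\frac{\Tr(\Phi P)}{K},
\end{equation}
where $\Phi=\Gamma^*\Gamma$ and $\Gamma=\sum_{e\in F_{ij}}c_ee$ with $\sum_e|c_e|^2=1$. Every such $\Phi$ satisfies $\Phi\geqslant0$ and $\tau(\Phi)=1$.

\subsection{A Singleton-type bound}

\begin{lem}\label{lem:norm2}
If $d_x=d_z=2$ and $n\geqslant4$, then $\|W_{ij}\|\leqslant1/h$ for all $i,j$.
\end{lem}

\begin{proof}
An operator $\Phi$ in \eqref{eq:norm} acts only on the qubits $i$ and $j$. Choose distinct $k,l\notin\{i,j\}$, and let $\Pi_1,\ldots,\Pi_4$ be the joint eigenprojections of $X_k$ and $Z_l$. They are combinations of detectable errors. So $P\Pi_uP=p_uP$, where $p_u\geqslant0$ and $\sum_up_u=1$. Then $\|\Pi_uP\Pi_u\|=\|P\Pi_uP\|=p_u$, and
\[
\cE_{kl}(P)=\sum_u\Pi_uP\Pi_u\leqslant\sum_up_u\Pi_u .
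\]
Since $\Phi$ does not act on $k$ or $l$, we have $\cE_{kl}(\Phi)=\Phi$ and $\tau(\Phi\Pi_u)=1/4$. Hence $\tau(\Phi P)=\tau(\Phi\,\cE_{kl}(P))\leqslant1/4$. Dividing by $\tau(P)=h/4$ proves the lemma.
\end{proof}

\begin{thm}[Singleton-type bound]\label{thm:singleton}
For every odd $n\geqslant3$,
\[
\frac{1}{1000\sqrt n}\leqslant1-\frac{\Km(n,2,2)}{2^{n-2}}\leqslant\sqrt{\frac{2}{\pi(n-1)}} .
\]
\end{thm}

\begin{proof}
The second inequality follows from Theorem \ref{thm:known} and $\binom{2m}{m}\leqslant4^m/\sqrt{\pi m}$. For $n<10^6$ the first inequality also follows from Theorem \ref{thm:known}. For larger $n$, Lemma \ref{lem:norm2} and \eqref{eq:master} give $h^3\leqslant1-1/(300\sqrt n)$. Hence $h\leqslant1-1/(900\sqrt n)$.
\end{proof}

\subsection{A Hamming-type bound}

For larger distances we show that a code close to the Hamming bound is almost pure. We use Bonami's inequality \cite[Chapter 9]{OD}: a real polynomial $g$ of degree at most $d$ in independent uniform signs satisfies $\mathbb Eg^4\leqslant9^d(\mathbb Eg^2)^2$. In this subsection the implied constants depend only on $d_x$ and $d_z$.

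\begin{lem}\label{lem:normt}
Fix even $d_x,d_z\geqslant2$. If $n$ is sufficiently large and $h\geqslant1-n^{-1/2}$, then
\[
\max_{i,j}\|W_{ij}\|\leqslant\frac{1+O(n^{-3/4})}{h} .
\]
\end{lem}

\begin{proof}
Let $\mathcal D$ be the set of errors $f\neq I$ with $w_X(f)<d_x$ and $w_Z(f)<d_z$, and put $\Lambda=\sum_{f\in\mathcal D}\lambda_f^2$. We first show that $\Lambda$ is small.

Choose $k\in[n]$ uniformly, and then choose $e=e(a,b)\in F_{kk}$ uniformly. Fix $f\in\mathcal D$. The set $\{k\}\cup\supp e$ has bounded size and a permutation-invariant distribution. So it misses $\supp f$ with probability $1-O(1/n)$. Also, with probability $1-O(1/n)$, the vectors $a$ and $b$ have exactly $t_x$ and $t_z$ ones outside $k$. When both events occur, $e$ commutes with $f$ and no multiple of $ef$ lies in $F_{kk}$.

Define
\[
g_k=\frac1\omega\Tr\big((G_{kk}-I)^2\big),\qquad \bar g=\frac1n\sum_kg_k,\qquad \overline W=\frac1n\sum_kW_{kk}=\omega\,\mathbb E[ePe].
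\]
The diagonal entries of $G_{kk}$ are $1$. Its entry at $e\neq e'$ has modulus $|\lambda_f|$, where $f\in\mathcal D$ is proportional to $ee'$. The preceding paragraph therefore gives
\begin{equation}\label{eq:two}
\bar g=O(\Lambda/n),\qquad \tau(f\overline W)=h\lambda_f\big(1-O(1/n)\big)\quad(f\in\mathcal D).
\end{equation}
We also have $\tau(\overline W)=h$ and $\tau(W_{kk}^2)=2^{-n}K\Tr(G_{kk}^2)=h(1+g_k)$. By Parseval's identity and convexity,
\[
h^2+h^2\Lambda\big(1-O(1/n)\big)\leqslant\|\overline W\|_2^2\leqslant h(1+\bar g).
\]
Divide by $h$ and use $h\geqslant1-n^{-1/2}$. For large $n$ we obtain $\Lambda/2\leqslant1-h$. Thus
\begin{equation}\label{eq:small}
h\leqslant1,\qquad\Lambda\leqslant2n^{-1/2},\qquad\bar g=O(n^{-3/2}).
\end{equation}

Now let $\Phi=\Gamma^*\Gamma$ be as in \eqref{eq:norm}, for any $i,j$. Its terms lie in $\mathcal D\cup\{I\}$. Identify $E$ with $\mathbb F_2^{2n}$. Then $|\widehat\Phi|$ is bounded pointwise by the convolution of $(|c_e|)$ with itself. Hence $\|\Phi\|_2^2\leqslant\mathbb Eg^4$, where $g$ is the multilinear polynomial in $2n$ uniform signs with coefficients $|c_e|$. It has degree at most $t_x+t_z+2$ and $\mathbb Eg^2=1$. By Bonami's inequality, $\|\Phi\|_2=O(1)$.

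Let $H_k$ be the positive part of $W_{kk}-I$. The description of the eigenvalues of $W_{kk}$ gives $\|H_k\|_2^2\leqslant hg_k\leqslant g_k$. Since $\Phi\geqslant0$ and $W_{kk}\leqslant I+H_k$, we get
\[
\tau(\Phi\overline W)\leqslant1+\|\Phi\|_2\sqrt{\bar g}=1+O(n^{-3/4}).
\]
On the other hand, $\Tr(\Phi P)/K=1+\sum_{f\in\mathcal D}\widehat\Phi(f)\lambda_f$. By \eqref{eq:two}, \eqref{eq:small} and Cauchy--Schwarz,
\[
h\,\frac{\Tr(\Phi P)}K=\tau(\Phi\overline W)+O\big(\|\Phi\|_2\sqrt\Lambda/n\big)\leqslant1+O(n^{-3/4}).
\]
The lemma now follows from \eqref{eq:norm}.
\end{proof}

\begin{thm}[Hamming-type bound]\label{thm:hamming}
Let $d_x,d_z\geqslant2$ be even. There is $n_0=n_0(d_x,d_z)$ such that every $((n,K,d_z/d_x))$ code of odd length $n\geqslant n_0$ satisfies
\[
K\leqslant\Big(1-\frac1{1000\sqrt n}\Big)\KH(n,d_x,d_z).
\]
For pure codes the inequality holds for every odd $n\geqslant3$.
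\end{thm}

\begin{proof}
If $h<1-n^{-1/2}$ there is nothing to prove. Otherwise Lemma \ref{lem:normt} and \eqref{eq:master} give
\[
h^3\leqslant1-\frac1{300\sqrt n}+O(n^{-3/4}).
\]
So $h\leqslant1-1/(900\sqrt n)+O(n^{-3/4})$, which proves the first assertion.

If $Q$ is pure, then the spaces $eQ$ with $e\in F_{ij}$ are mutually orthogonal for each pair $i,j$. Hence $\widetilde R$ is the projection onto a pure $2/2$ code of dimension $Kv_{t_x}v_{t_z}$, and Theorem \ref{thm:singleton} applies.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The construction of \cite{SSW} takes words of one parity and of weight below $n/2$, together with their complements. To correct phase errors as well, we replace the weight by a statistic that is constant on the cosets of a simplex code.

\begin{thm}\label{thm:sharp}
Let $d_x,d_z\in\{2,4,6\}$, not both $6$. Let $n=2^m-1$, where $m$ is even if one of the distances is $6$. Then, as $m\to\infty$,
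\[
\Km(n,d_x,d_z)=\big(1-\Theta(n^{-1/2})\big)\KH(n,d_x,d_z),
\]
and the lower bound is achieved by pure codes.
\end{thm}

\begin{proof}
The upper bound is Theorem \ref{thm:hamming}. For the lower bound we may assume that $m\geqslant6$ and $d_z\in\{2,4\}$. Let $\cS=\{0\}$ if $d_z=2$, and let $\cS$ be the simplex code of length $n$ if $d_z=4$. The code $\cS+\{0,\one\}$ has size $2|\cS|$ and dual distance $d_z$.

We choose a code $\cC$ of even-weight words, with minimum distance at least $d_x$ and with $\cC+\cS=\cC$.
\begin{itemize}
\item For $d_x=2$, take all $2^{n-1}$ words of even weight.
\item For $d_x=4$, take the even-weight subcode of the Hamming code. It has size $2^{n-1}/(n+1)$ and contains the simplex code.
\item For $d_x=6$, start with the Preparata code of length $2^m$. It has even weights, distance $6$ and size $2^{2^m-2m}$. It is a union of cosets of the Reed--Muller code $\mathrm{RM}(m-3,m)\supseteq\mathrm{RM}(1,m)$; see \cite[Chapter 15]{MS} and \cite{GR}. Shortening at the origin gives a code $\cC$ of size $2^n/(n+1)^2$ that is invariant under the simplex code.
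\end{itemize}
Since $v_0=1$, $v_1=n$ and $v_2=(n^2-n+2)/2$, in every case
\begin{equation}\label{eq:size}
\frac{|\cC|}{2|\cS|}=\big(1-O(1/n)\big)\KH(n,d_x,d_z).
\end{equation}

Put $k=\lfloor n/6\rfloor$. We claim that $\cS^\bot$ contains words $\ell_1,\ldots,\ell_k$ of weight $1$ or $3$ with disjoint supports. If $\cS=\{0\}$, take unit vectors. Otherwise identify the coordinates with the nonzero points of $\mathbb F_2^m$, so that the words of weight $3$ are the triples $\{y,z,y+z\}$. For fixed $y$, the other points split into $(n-1)/2$ pairs $\{z,z+y\}$. Hence every set of more than $(n+1)/2$ points contains such a triple, and $k$ disjoint triples can be chosen greedily.

Define $\phi(x)=\sum_{r=1}^k(-1)^{\ell_r\cdot x}$. This function is constant on the cosets of $\cS$, and
\begin{equation}\label{eq:phi}
\phi(x+\one)=-\phi(x),\qquad|\phi(x)-\phi(y)|\leqslant2|x+y| .
\end{equation}
Let $u$ be a uniformly random word of even weight. The supports of the $\ell_r$ miss some coordinate. So for each $x\in\cC$ the value $\phi(x+u)$ is a sum of $k$ independent uniform signs. Such a sum takes at most $d_x$ values in $(-d_x,d_x)$, each with probability at most $k^{-1/2}$. By symmetry and averaging, there is a $u$ for which
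\[
\cC'=\{x\in\cC+u:\phi(x)\geqslant d_x\}\qquad\text{satisfies}\qquad|\cC'|\geqslant\frac{|\cC|}2\Big(1-\frac{d_x}{\sqrt k}\Big).
\]
For $x,y\in\cC'$ we have $\phi(x)-\phi(y+\one)\geqslant2d_x$, so $|x+y+\one|\geqslant d_x$ by \eqref{eq:phi}. Thus $\cC'\cup(\cC'+\one)$ has $2|\cC'|$ words and minimum distance at least $d_x$. It is a union of cosets of $\cS+\{0,\one\}$. Lemma \ref{lem:coset} gives a pure code of dimension $|\cC'|/|\cS|$, and \eqref{eq:size} finishes the proof.
\end{proof}

\begin{example}
Let $d_x=d_z=4$. At the even length $2^m$ with $m\geqslant3$, the CSS code built from the extended Hamming code has dimension exactly $\KH$. So the parity assumption in Theorem \ref{thm:hamming} cannot be dropped.

At length $n=2^m-1$, a classical code of distance $4$ needs $m+1$ check bits. One might therefore expect a quantum code of dimension $2^{n-2m-2}$. Theorem \ref{thm:sharp} shows that for large $m$ no such code exists, and that the optimum is $2^{n-2m-2}(1-\Theta(n^{-1/2}))$. The dimension of an additive code is a power of two, hence at most $2^{n-2m-3}$. The codes constructed above are asymptotically at least twice as large.
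\end{example}

\begin{thebibliography}{99}

\bibitem{Shor} P. W. Shor, ``Scheme for reducing decoherence in quantum computer memory,'' \emph{Phys. Rev. A}, vol. 52, pp. R2493--R2496, 1995.

\bibitem{Steane} A. M. Steane, ``Multiple-particle interference and quantum error correction,'' \emph{Proc. R. Soc. Lond. A}, vol. 452, pp. 2551--2577, 1996.

\bibitem{CS} A. R. Calderbank and P. W. Shor, ``Good quantum error-correcting codes exist,'' \emph{Phys. Rev. A}, vol. 54, pp. 1098--1105, 1996.

\bibitem{CRSS} A. R. Calderbank, E. M. Rains, P. W. Shor, and N. J. A. Sloane, ``Quantum error correction via codes over GF(4),'' \emph{IEEE Trans. Inf. Theory}, vol. 44, pp. 1369--1387, 1998.

\bibitem{RHSS} E. M. Rains, R. H. Hardin, P. W. Shor, and N. J. A. Sloane, ``A nonadditive quantum code,'' \emph{Phys. Rev. Lett.}, vol. 79, pp. 953--954, 1997.

\bibitem{IM} L. Ioffe and M. M\'ezard, ``Asymmetric quantum error-correcting codes,'' \emph{Phys. Rev. A}, vol. 75, 032345, 2007.

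\bibitem{SKR} P. K. Sarvepalli, A. Klappenecker, and M. R\"otteler, ``Asymmetric quantum codes: constructions, bounds and performance,'' \emph{Proc. R. Soc. A}, vol. 465, pp. 1645--1672, 2009.

\bibitem{WFLX} L. Wang, K. Feng, S. Ling, and C. Xing, ``Asymmetric quantum codes: characterization and constructions,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, pp. 2938--2945, 2010.

\bibitem{EJKL} M. F. Ezerman, S. Jitman, H. M. Kiah, and S. Ling, ``Pure asymmetric quantum MDS codes from CSS construction: a complete characterization,'' arXiv:1006.1694.

\bibitem{SL} P. Shor and R. Laflamme, ``Quantum analog of the MacWilliams identities for classical coding theory,'' \emph{Phys. Rev. Lett.}, vol. 78, pp. 1600--1602, 1997.

\bibitem{RainsShadow} E. M. Rains, ``Quantum shadow enumerators,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, pp. 2361--2366, 1999.

\bibitem{AL} A. Ashikhmin and S. Litsyn, ``Upper bounds on the size of quantum codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, pp. 1206--1215, 1999.

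\bibitem{HYY} C. Hu, S. Yang, and S. S.-T. Yau, ``Complete weight distribution and MacWilliams identities for asymmetric quantum codes,'' arXiv preprint, October 2018.

\bibitem{SSW} J. A. Smolin, G. Smith, and S. Wehner, ``Simple family of nonadditive quantum codes,'' \emph{Phys. Rev. Lett.}, vol. 99, 130505, 2007.

\bibitem{Rains2} E. M. Rains, ``Quantum codes of minimum distance two,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, pp. 266--271, 1999.

\bibitem{ROJ} A. Rigby, J. C. Olivier, and P. Jarvis, ``Heuristic construction of codeword stabilized codes,'' \emph{Phys. Rev. A}, vol. 100, 062303, 2019.

\bibitem{MH} G. Angl\`es Munn\'e and F. Huber, ``SDP bounds on quantum codes: rational certificates,'' arXiv:2603.19901.

\bibitem{Prod} ``Quantum codes from noncommuting product checks,'' arXiv:2612.50904.

\bibitem{Tal} M. Talagrand, ``Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem,'' \emph{Geom. Funct. Anal.}, vol. 3, pp. 295--314, 1993.

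\bibitem{IHV} P. Ivanisvili, R. van Handel, and A. Volberg, ``Rademacher type and Enflo type coincide,'' \emph{Ann. of Math.}, vol. 192, pp. 665--678, 2020.

\bibitem{EKLM} R. Eldan, G. Kindler, N. Lifshitz, and D. Minzer, ``Isoperimetric inequalities made simpler,'' arXiv:2204.06686.

\bibitem{RWZ} C. Rouz\'e, M. Wirth, and H. Zhang, ``Quantum Talagrand, KKL and Friedgut's theorems and the learnability of quantum Boolean functions,'' \emph{Commun. Math. Phys.}, vol. 405, 2024.

\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{GR} M. Grassl and M. R\"otteler, ``Quantum Goethals--Preparata codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2008.

\end{thebibliography}

\end{document}
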